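# Splitting a Semidefinite Constraint into Convex Constraints in Fewer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential convex programming owes its efficiency to subproblems whose nonlinear terms depend on few variables. In free material optimization this structure is broken by the requirement that every elasticity matrix be positive semidefinite. We ask what it costs to restore it.

The set of positive semidefinite $n\times n$ matrices of trace at most one is to be approximated to accuracy $\varepsilon$ by $N$ convex constraints, each in fewer than $n(n+1)/2$ variables. The constraints are otherwise arbitrary. Auxiliary variables and linear equations are free.

For every fixed $n\ge3$ we prove $N\ge\varepsilon^{-\gamma_n}$ for small $\varepsilon$, with a non-explicit $\gamma_n>0$. For every fixed $n\ge14$ we determine the exponent: the least possible size is $N=\varepsilon^{-1/2+o(1)}$. Under any smaller bound on the number of variables per constraint, and again for $n\ge14$, we determine the exponent up to an absolute constant factor. For $3\le n\le13$, which includes plane and spatial elasticity, the optimal exponent remains open.

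## 1. INTRODUCTION

This paper deals with the replacement of a semidefinite constraint by smaller convex constraints. We proceed from the set

$$\mathbb D_n:=\{E\in\mathbb S^n\mid E\succeq0,\ \operatorname{Trace}(E)\le1\}$$

of dimension $r(n):=n(n+1)/2$, and from formulations

$$\mathbb F=\{\pi(\omega)\mid \omega\in\mathcal A,\ L_j(\omega)\in C_j,\ j=1,\dots,N\}.\tag{1.1}$$

Here $\mathcal A$ is an affine space of any finite dimension, $\pi:\mathcal A\to\mathbb S^n$ and $L_j:\mathcal A\to\mathbb R^w$ are affine maps, and $C_j\subseteq\mathbb R^w$ are arbitrary convex sets. We call $N$ the *size* and $w$ the *width* of (1.1).

The question arises in free material optimization (FMO). The method of moving asymptotes, see Svanberg [16], generates separable convex subproblems. To keep the elasticity matrices positive definite, Lehmann [12] adds scalar constraints to these subproblems. They are based on determinants, as an alternative to the pivots of Benson and Vanderbei [3]. In both reformulations one constraint couples all entries of the matrix, and separability is lost. Stingl, Kočvara and Leugering [15] retain the semidefinite constraints and work with block-separable models. It is natural to ask whether a better reformulation would avoid the coupling.

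For $n=2$ it can be avoided cheaply. Ben-Tal and Nemirovski [2] approximate the three-dimensional second-order cone by $O(\log(1/\varepsilon))$ linear inequalities.

For $n\ge3$, obstructions to exact formulations are known. Fawzi [8] showed that $\mathbb S^3_+$ is not second-order cone representable. Averkov [1] excluded matrix inequalities of order less than $n$. Saunderson [13] excluded cones with short chains of faces, and hence all cones of dimension less than $n$. Approximations were studied by Fawzi [9] for linear inequalities, and by Song and Parrilo [14] for small semidefinite blocks. Their bounds concern fixed accuracy and growing $n$.

We fix $n$, let $\varepsilon\to0$, and admit all convex sets. Let $N_n(w,\varepsilon)$ be the least size of a formulation of width $w$ whose Hausdorff distance from $\mathbb D_n$ in the spectral norm is at most $\varepsilon$. This covers outer approximations as well as strictly feasible inner ones. For $w=r(n)$ one constraint suffices. For $1\le w<r(n)$ we define

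$$\ell:=\max\{\ell'\mid r(\ell')\le w\},\qquad \Delta:=n-\ell\ge1 .$$

An elementary discretization gives $N_n(w,\varepsilon)=O(\varepsilon^{-\Delta/2})$. We prove the following lower bounds.

1. For $n\ge3$ there is $\gamma_n>0$ with $N_n(w,\varepsilon)\ge\varepsilon^{-\gamma_n}$ for small $\varepsilon$ (Theorem 3.1).
2. For $n\ge11$ we have $N_n(w,\varepsilon)\ge\varepsilon^{-\mu_*/2+o(1)}$, where $\mu_*:=\min\{\lceil\Delta/2\rceil,(n-10)/4\}$ (Theorem 4.1).
3. In particular, for $n\ge14$ and $r(n-1)\le w<r(n)$,
$$N_n(w,\varepsilon)=\varepsilon^{-1/2+o(1)}.\tag{1.2}$$

Thus for $n\ge14$, giving up a single variable already costs as much, in the exponent, as giving up a whole row and column. No choice of convex sets improves on the exponent of the discretization.

Several ideas are borrowed. The passage to kernels is the factorization method of Yannakakis [17] and of Gouveia, Parrilo and Thomas [10]. The use of entropy follows Braverman and Moitra [5] and Hochman and Shmerkin [11]. The commutator step in Lemma 3.2 resembles an argument of Einsiedler and Katok [7]. The Fourier estimate in Lemma 4.4 is the classical smoothing property of the Radon transform. Combining such an estimate with a rescaling to a box on which the data are not concentrated is an idea of Cohen, Pohoata and Zakharov [6] in incidence geometry.

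Chapter 2 contains the upper bound and the basic tools. The polynomial lower bound is proved in Chapter 3, and the sharp exponent in Chapter 4. Consequences for FMO are drawn in Chapter 5.

## 2. BASIC THEORY OF CONVEX FORMULATIONS

Throughout, $n\ge3$ and $m:=n-2$. The integer $T$ is defined by $4^{-T-1}<\varepsilon\le4^{-T}$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $n$ and on fixed parameters and test functions. For vectors, $|\cdot|$ is the maximum norm. For sets it is Lebesgue measure.

### 2.1 Discretization

The upper bound uses the familiar restriction to finitely many subspaces, see, e.g., [14].

**Lemma 2.1.** *If $1\le\ell<n$ and $w\ge r(\ell)$, then $N_n(w,\varepsilon)\lesssim\varepsilon^{-(n-\ell)/2}$ for small $\varepsilon$.*

*Proof.* Take a $\delta$-net of the unit sphere in the last $n-\ell+1$ coordinates, with $O(\delta^{\ell-n})$ points. Each net point spans, together with the first $\ell-1$ coordinate vectors, a subspace $V$. We impose $E|_V\succeq0$ for all these subspaces, and $\operatorname{Trace}(E)\le1$. The resulting set contains $\mathbb D_n$.

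Every unit vector makes an angle $O(\delta)$ with some $V$. Applied to an eigenvector for the least eigenvalue, this gives $\lambda_{\max}(E)\ge0$ and $\lambda_{\min}(E)\ge-C\delta^2\lambda_{\max}(E)$. The trace bound yields $\lambda_{\max}(E)\le2$ for small $\delta$. Hence $E$ is within $O(\delta^2)$ of $\mathbb D_n$. □

### 2.2 Factorization

We consider *points* $p=(x,y)$ and *hyperplanes* $q=(a,b)$, both in $\mathbb R^m\times\mathbb R$, and define

$$t(p,q):=y-a\cdot x-b,\qquad \Omega:=[-1,1]^{m+1}.$$

The substitution $(x,y)\leftrightarrow(a,-b)$ preserves $t$ and exchanges the two roles. We refer to it as *duality*.

A *kernel* is a function or a measure in the variables $(p,q)$. It has *rank* at most $w$ if it is a sum of $w$ products $f(p)g(q)$. Equivalently, all determinants $\det(\langle k,\phi_i\otimes\phi'_j\rangle)$ of order $w+1$ vanish, for continuous test functions of compact support. The rank does not increase under restriction to product sets, convolution in $p$ or in $q$, or weak* limits.

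The next lemma is the only place where convexity is used.

**Lemma 2.2.** *Let (1.1) have width $w$ and distance at most $\varepsilon\le1$ from $\mathbb D_n$. Then there are bounded Borel kernels $k_j,e_j\ge0$ on $\Omega\times\Omega$ such that $k_j$ has rank at most $w+1$, $k_j-e_j$ has rank at most $w$, and*

$$\Big|\sum_{j=1}^Nk_j-t^2\Big|\lesssim\varepsilon,\qquad\sum_{j=1}^Ne_j\lesssim\varepsilon.\tag{2.1}$$

*Proof.* Let $\hat p:=(x,y,1)$ and $\hat q:=(-a,1,-b)$. Then $E_p:=\hat p\hat p^T/n\in\mathbb D_n$ and $n\,\hat q^TE_p\hat q=t^2$.

Let $p,q$ range over a finite $\varepsilon$-net of $\Omega$. Choose feasible points $\omega_p$ and $\omega_0$ whose images are within $\varepsilon$ of $E_p$ and of $0$. Replace $C_j$ by the convex hull of the images of these finitely many points under $L_j$.

Minimizing $n\,\hat q^T\pi(\omega)\hat q$ is now a linear program with optimal value $O(\varepsilon)$. Let $\omega^q$ be a solution. Linear programming duality provides $g_j(q)\in\mathbb R^w$ with

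$$n\,\hat q^T\big(\pi(\omega)-\pi(\omega^q)\big)\hat q=\sum_j\big\langle g_j(q),L_j(\omega^q)-L_j(\omega)\big\rangle\qquad(\omega\in\mathcal A),$$

where each summand is nonnegative at feasible points of the linear program.

Define $k_j(p,q)$ and $e_j(p,q)$ as the $j$-th summand at $\omega_p$ and at $\omega_0$, respectively. Then $e_j$ does not depend on $p$, and

$$k_j-e_j=\langle g_j(q),L_j(\omega_0)-L_j(\omega_p)\rangle .$$

We extend both kernels to $\Omega\times\Omega$ by rounding to the net. This changes $t^2$ by $O(\varepsilon)$. □

The kernels are set to zero outside $\Omega\times\Omega$.

### 2.3 Frames

A *frame* $\gamma$ consists of a *base* $z=(x_0,a_0,y_0)\in\mathbb R^{2m+1}$ and a *level* $(i,i')$ of nonnegative integers. Its *depth* is $s=i+i'$. With $u=2^{-i}$, $v=2^{-i'}$ and $\tau=uv$, it maps local points $(\xi,\eta)$ and local hyperplanes $(\alpha,\beta)$ by

$$\begin{aligned}\gamma(\xi,\eta)&=(x_0+u\xi,\ y_0+u\,a_0\cdot\xi+\tau\eta),\\ \gamma(\alpha,\beta)&=(a_0+v\alpha,\ y_0-(a_0+v\alpha)\cdot x_0+\tau\beta).\end{aligned}$$

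We have $t(\gamma p,\gamma q)=\tau\,t(p,q)$. Hence the rescaling

$$k_\gamma(p,q):=\tau^{-2}k(\gamma p,\gamma q)$$

preserves both the rank and the kernel $t^2$.

A composition $\gamma\gamma'$ is a frame, and the levels add. For fixed levels and fixed $\gamma'$, the base of $\gamma\gamma'$ is a volume preserving function of the base of $\gamma$. Duality exchanges $i$ and $i'$ and preserves the volume of sets of bases.

We often describe a pair $(p,q)$ by $\zeta:=(x,a,b)$ and $t$. At a fixed level and for fixed $\zeta$, the map $z\mapsto\gamma\zeta$ preserves volume, while $z\mapsto\gamma^{-1}\zeta$ multiplies it by $\tau^{-(m+1)}$. In particular,

$$\int\langle k_\gamma,\phi(\zeta)\psi(t)\rangle\,dz=\Big(\int\phi\Big)\,\tau^{-3}\int k\,\psi(t/\tau).\tag{2.2}$$

## 3. A POLYNOMIAL LOWER BOUND FOR EVERY ORDER

### 3.1 Preliminary Results

The first lemma shows that a bounded function with few components cannot oscillate at most scales. For a bounded function $\psi$ on $\mathbb R$ with compact support, let

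$$\operatorname{osc}(\psi;N,S):=\sup_F\ \frac1{S+1}\sum_{i=0}^S\int\Big\|\int F(x+2^{-i}\xi)\psi(\xi)\,d\xi\Big\|_1dx .$$

The supremum is over measurable $F:\mathbb R\to\mathbb R^N$ supported in $[-1,1]$ with $\|F(x)\|_1\le1$. This is a seminorm in $\psi$, bounded by $2\|\psi\|_{L^1}$.

**Lemma 3.1.** *If $\int\psi=0$, then $\operatorname{osc}(\psi;N,S)\to0$ as $\log(2N+1)/S\to0$.*

*Proof.* We first consider $\psi=\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]}$. The vector $P=(F^+,F^-,1-\|F\|_1)$ is a probability vector with $2N+1$ components. Let $P_i(x)$ be its average over $[x,x+2^{-i}]$, and let $I_i$ be the integral over $x$ of the Shannon entropy of $P_i(x)$. Then $0\le I_i\le4\log(2N+1)$ for $i\ge-1$.

Since $P_{i-1}(x)$ is the mean of $P_i(x)$ and $P_i(x+2^{-i})$, Pinsker's inequality gives

$$I_{i-1}-I_i\ge\frac18\int\|P_i(x)-P_i(x+2^{-i})\|_1^2\,dx .$$

Summation and the Cauchy–Schwarz inequality yield $\operatorname{osc}\lesssim(\log(2N+1)/S)^{1/2}$.

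Translating $\psi$ does not change $\operatorname{osc}$. A fixed dyadic dilation rescales the terms and shifts the index $i$ by a constant. So the assertion holds for all Haar functions. Every admissible $\psi$ with zero integral is an $L^1$-limit of linear combinations of Haar functions. □

The vector fields

$$X_i:=\partial_{x_i}+a_i\partial_y,\qquad Y_i:=\partial_{a_i}-x_i\partial_b,\qquad i=1,\dots,m,$$

are divergence free and annihilate $t$. The next lemma says that a kernel of small rank which is nearly invariant under them has almost no $t^2$ component.

We set $\|k\|:=\int|k|\exp(-|p|-|q|)$ and $c_0:=1/(m+4)$. We fix a smooth function $\Psi$, supported in $|p|,|q|\le c_0$, with $\langle1,\Psi\rangle=\langle t,\Psi\rangle=0$ and $\langle t^2,\Psi\rangle=1$.

**Lemma 3.2.** *For every $\vartheta>0$ there are a constant $C$ and finitely many functions $\Phi_\nu$, each of the form $X_i\phi$ or $Y_i\phi$ with $\phi\in C_c^\infty$, such that*

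$$|\langle k,\Psi\rangle|\le\vartheta\|k\|+C\sum_\nu|\langle k,\Phi_\nu\rangle|$$

*for all bounded kernels $k$ of rank less than $r(n)$.*

*Proof.* Assume the contrary. We normalize $\|k\|=1$, let $C\to\infty$, and let $\phi$ run through a countable dense family. A weak* limit is a Radon measure $k$ of rank less than $r(n)$ with

$$X_ik=Y_ik=0\quad(i=1,\dots,m),\qquad|\langle k,\Psi\rangle|\ge\vartheta .$$

We have $[X_1,Y_1]=-\partial_y-\partial_b$. This field spans, together with the $X_i$ and $Y_i$, the tangent spaces of the level sets of $t$. Hence $k=F(t)$ for a distribution $F$. We show that $F$ is affine, which contradicts the choice of $\Psi$. By convolution in $y$ it suffices to treat smooth $F$.

Let $\mathcal V$ be the span of the functions $k(\cdot,q)$, so that $\dim\mathcal V<r(n)$. It contains all their derivatives with respect to $q$, and in particular the functions $x_1^jF^{(j)}(y)$. Those which are not identically zero are linearly independent. So $F$ is a polynomial.

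If its degree were at least two, differentiation in $b$ would show that $t(\cdot,q)^2\in\mathcal V$ for all $q$. These functions span all polynomials of degree at most two in $p$, a space of dimension $r(n)$. This is impossible. □

### 3.2 Lower Bound Theorem

**Theorem 3.1.** *For every $n\ge3$ there is $\gamma_n>0$ such that $N_n(w,\varepsilon)\ge\varepsilon^{-\gamma_n}$ for all $w<r(n)$ and all sufficiently small $\varepsilon$.*

*Proof.* Otherwise there is a sequence of formulations of width $r(n)-1$ with $\varepsilon\to0$ and $\log N=o(T)$. Let $k^0_j:=k_j-e_j$ and $S:=\lfloor T/2\rfloor$.

Choose a random frame $\gamma$ of level $(i,S-i)$, with $i$ uniform in $\{0,\dots,S\}$ and $z$ uniform in $|z|\le c_0$. It maps the support of $\Psi$ into $\Omega\times\Omega$. Since $\varepsilon/\tau^2\to0$, (2.1) gives

$$\sum_j\langle(k_j^0)_\gamma,\Psi\rangle=1+o(1),\qquad\sum_j\|(k^0_j)_\gamma\|\le C_0 .$$

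We apply Lemma 3.2 with $\vartheta=1/(2C_0)$ and sum over $j$. A contradiction follows once we show

$$\mathbb E\sum_j|\langle(k^0_j)_\gamma,\Phi_\nu\rangle|\to0\quad\text{for each }\nu.\tag{3.1}$$

By duality and a permutation of coordinates, let $\Phi_\nu=X_1\phi$. In the coordinates $(\zeta,t)$ this is a derivative in the first local variable $\xi_1$. Fix all other local variables. Then $\Phi_\nu$ becomes a function $\psi(\xi_1)$ with zero integral.

Replace $z$ by $x_{0,1}$ and the global variables $x_2,\dots,x_m,a,b$. This preserves volume. The vector of integrals over $\xi_1$ equals $\int F(x_{0,1}+2^{-i}\xi_1)\psi(\xi_1)\,d\xi_1$, where

$$F(x_1)=\tau^{-2}\Big(k^0_j\big((x,\,a\cdot x+b+\tau t),(a,b)\big)\Big)_{j=1}^N .$$

This function does not depend on $i$. It vanishes unless $x,a,b$ lie in the unit cube, and $\|F\|_1\le t^2+C$. Lemma 3.1 and dominated convergence in the remaining variables prove (3.1). □

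## 4. THE SHARP EXPONENT

### 4.1 Notation and Analysis

Let $n\ge11$, $1\le w<r(n)$ and $c:=\lceil\Delta/2\rceil$. Then $n-2c+2\ge\ell+1$, and therefore

$$r(n-2c+2)>w.\tag{4.1}$$

We fix $\kappa\in(0,1/4)$ and $\mu$ with

$$0<\mu<\mu_*=\min\{c,\ m/4-2\}.\tag{4.2}$$

Our goal is to refute the following hypothesis.

**Assumption 1.** *Along a sequence $\varepsilon\to0$ there are formulations of width $w$ and distance at most $\varepsilon$ from $\mathbb D_n$ with $N\le2^{\mu(1-4\kappa)T}$.*

Under this assumption we will extract, from a single constraint, a limit kernel $H(d\zeta)\,t^2dt$ of rank at most $w$. The measure $H$ will be too diffuse to allow so small a rank.

Let $K:=[-1,1]^{2m+1}$ be the unit cube in the variable $\zeta=(x,q)$. For a set $A$, its $2^{-d}$-neighborhood is denoted by $A_d$.

**Definition 4.1.** A finite measure $H\ge0$ on $K$ is *diffuse* if there are $C,\theta>0$ such that

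$$H\{x\in A\}\le C2^{\mu d}|A_d|+C2^{-\theta d},\qquad H\{q\in B\}\le C2^{\mu d}|B_d|+C2^{-\theta d}\tag{4.3}$$

for all integers $d\ge1$ and all Borel sets $A\subseteq\mathbb R^m$, $B\subseteq\mathbb R^{m+1}$.

### 4.2 Preliminary Results

The first lemma is the algebraic reason why a small rank forces concentration. It is needed for Lemma 4.2.

**Lemma 4.1.** *Let $A\subseteq\mathbb R^m$ and $B\subseteq\mathbb R^{m+1}$ be nonempty smooth submanifolds of codimension at most $c-1$. Then $t^2$ has rank at least $r(n-2c+2)$ on $(A\times\mathbb R)\times B$.*

*Proof.* Frames preserve the rank. Passing to limit sets does not increase it, since nonzero minors persist under small perturbations.

First take frames of level $(0,d)$ with $x_0=0$ and $(a_0,y_0)\in B$, and let $d\to\infty$. Their inverses leave $A\times\mathbb R$ unchanged and turn $B$, in the limit, into its tangent space.

Next take frames of level $(d,0)$ with $x_0\in A$, $a_0=0$ and $y_0=0$. Their inverses turn $A$ into its tangent space and act linearly on hyperplanes. By compactness of the Grassmannian, we may thus assume that $A$ and $B$ are linear subspaces.

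The vectors $\hat p$ and $\hat q$ then span subspaces $V,V'\subseteq\mathbb R^n$ of codimension at most $c-1$. The scalar product on $V\times V'$ has rank $n'\ge n-2c+2$. The tensors $\hat p\hat p^T$ and $\hat q\hat q^T$ span the symmetric squares of $V$ and $V'$, on which the induced pairing has rank $r(n')$. □

The next lemma supplies the final contradiction in Theorem 4.1.

**Lemma 4.2.** *If $H\ne0$ is diffuse, then the kernel $H(d\zeta)\,t^2dt$ has rank greater than $w$.*

*Proof.* Assume that the rank is at most $w$. Testing in $y$ with a function whose moments of order $0,1,2$ are $0,0,1$ shows that $H$ has finite rank in the variables $(x,q)$.

Let $f$ and $g$ be the marginals of $H$ in $x$ and $q$. We can write $H=\sum_if_i\otimes g_i$, where the factors are partial integrals of $H$ against bounded functions. In particular $f_i\ll f$ and $g_i\ll g$. Thus

$$H=f_q(dx)\,g(dq),\qquad f_q=\sum_i\frac{dg_i}{dg}(q)\,f_i\ll f ,$$

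and $f_q$ is a probability measure for $g$-almost all $q$.

We apply (4.3) to compact pieces of submanifolds and use $\mu<c$. It follows that $f$, and hence $f_q$, vanishes on every smooth submanifold of codimension at least $c$.

Let $B$ be the union of the dyadic cubes $Q$ of side $2^{-d}$ with $g(Q)>d\,2^{(\mu-m-1)d}$. By (4.3), $g(B)\lesssim g(B)/d+2^{-\theta d}$. So $g(B)\lesssim2^{-\theta d}$ for large $d$. The Borel–Cantelli lemma and Lusin's theorem give a compact set $B_0$ with $g(B_0)>0$ and two properties:

- On $B_0$ the $f_q$ are probability measures which depend continuously on $q$.
- The restriction $g'=g|_{B_0}$ satisfies $g'(Q)\le d\,2^{(\mu-m-1)d}$ for all large $d$.

Fix $\mu'\in(\mu,c)$. Among the dyadic cubes of side $2^{-d}$ with $d\ge d_1$, choose one which maximizes $g'(Q)2^{(m+1-\mu')d}$. A maximizer exists, because this quantity tends to zero uniformly as $d\to\infty$.

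Rescale $g'|_Q$ to a probability measure on the unit cube. It gives mass at most $2^{-(m+1-\mu')d'}$ to each dyadic cube of side $2^{-d'}$. Let $d_1\to\infty$. Along a subsequence the cubes converge to a point $q_0\in B_0$, and the rescaled measures converge to a probability measure $g_\infty$. By the mass bound, $g_\infty$ vanishes on smooth submanifolds of codimension at least $c$.

These rescalings are induced by frames of level $(0,d)$ with $x_0=0$. Hence the limit kernel $f_{q_0}(dx)\,g_\infty(dq)\,t^2dt$ has rank at most $w$.

Consequently all minors of $t^2$ of order $w+1$ vanish on $(\operatorname{supp}f_{q_0}\times\mathbb R)\times\operatorname{supp}g_\infty$. Being polynomials, they vanish on the Zariski closures of these sets. A real algebraic set is a finite union of smooth manifolds, see [4]. So the closure of each of the two supports contains a manifold of codimension at most $c-1$. This contradicts Lemma 4.1 and (4.1). □

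We now select one constraint and rescale it until its marginals are no longer concentrated.

**Lemma 4.3.** *Let Assumption 1 hold and let $T$ be large. There are bounded kernels $k,e\ge0$ supported in $\Omega\times\Omega$, an integer $S\in[2\kappa T,(1-\kappa)T]$, and numbers $0<\delta\le2^{-S-\kappa T}$ and $M=2^{o(T)}$ with the following properties. The rank of $k$ is at most $w+1$, the rank of $k-e$ is at most $w$, and*

(a) *$\int_{Q\times\Omega}k+\int_{\Omega\times Q}k\le M2^{(\mu-m-1)d}$ for all cubes $Q$ of side $2^{-d}$, $0\le d\le S$;*

(b) *$\int_{|t|\le\tau}k\le M\tau^3$ and $\int_{|t|\le\tau}e\le M\tau\delta^2$ for all $\tau\ge\delta$;*

(c) *$\int_{|t|\le2^{-S}}k\ge2^{-3S-1}$;*

(d) *$k\lesssim2^{\mu(S-3\kappa T)}(t^2+\delta^2)$.*

*Proof.* Let $S_0:=\lfloor(1-\kappa)T\rfloor$. A *piece* of depth $s\le S_0$ is a pair $(k,e)$ obtained from some $(k_j,e_j)$ by rescaling with a frame of depth $s$ and restricting to a product subset of $\Omega\times\Omega$. For a piece we set $\delta=2^{s-T}$, $\sigma=2^{s-S_0}$ and

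$$G:=\sigma^{-3}\int_{|t|\le\sigma}k,\qquad W:=\sum_{\tau\in2^{\mathbb Z},\ \tau\ge\delta}\ \int_{|t|\le\tau}\big(\tau^{-3}k+\tau^{-1}\delta^{-2}e\big).$$

By (2.1), $k\lesssim t^2+\delta^2$ and hence $G\lesssim1$. Moreover $\int k\lesssim W$. We call a piece *balanced* if $G\ge2^{-s/\sqrt T}T^{-2}W$.

The $N$ original pairs satisfy $\sum G\gtrsim1$ and $\sum W\lesssim T$. So one of them is balanced and has $G\gtrsim1/N$. Choose a balanced piece for which $2^{-\mu s}G$ is at least half the supremum over all balanced pieces. Denote its depth by $s_0$. Then

$$1\gtrsim G\gtrsim2^{\mu s_0}/N.\tag{4.4}$$

Therefore $S:=S_0-s_0\ge3\kappa T-O(1)$.

*Subpieces.* Let $T^{3/4}\le d<S$. Partition the hyperplane cube $\Omega$ into cubes $Q$ of side $2^{-d-m-2}$, and let $G(Q)$ be the contribution of $q\in Q$ to $G$.

For each $Q$ we restrict to $q\in Q$ and rescale with the frame of level $(0,d)$ which has $x_0=0$ and $(a_0,y_0)$ at a corner of $Q$. Restricting to $\Omega\times\Omega$ gives a piece of depth $s_0+d$. This last restriction removes no pair with $|t|\le\sigma$. So the values $G_Q,W_Q$ of these pieces satisfy

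$$G_Q=2^{(m+1)d}G(Q),\qquad\sum_QW_Q\le2^{(m+1)d}W .$$

The unbalanced subpieces therefore account for $\sum G(Q)\le2^{-d/\sqrt T}G$. For the balanced ones, our choice gives $G(Q)\le2\cdot2^{(\mu-m-1)d}G$.

*Truncation.* Call $Q$ *heavy* if $\int_{\Omega\times Q}k>T^2W2^{(\mu-m-1)d}$. There are $\lesssim T^{-2}2^{(m+1-\mu)d}$ heavy cubes. Their total contribution to $G$ is $\lesssim(T^{-2}+2^{-T^{1/4}})G$. By duality the same holds for cubes of points.

We remove all heavy cubes of both kinds, for all these $d$. This is a restriction to a product set, and it retains at least half of $G$. Finally we divide $k$ and $e$ by $G$.

Property (c) is now clear, and (d) follows from (4.4). Since $W/G\le T^22^{\sqrt T}$, we obtain (b), and also (a) for $T^{3/4}\le d<S$. The remaining values of $d$ are covered by taking $M=2^{CT^{3/4}}$. □

The last lemma shows that in most frames $k$ depends on $t$ like a multiple of $t^2$. This is where $n$ has to be large.

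**Lemma 4.4.** *Let $k$ be as in Lemma 4.3. There is $\theta\in(0,\kappa/2]$, independent of $T$, with the following property. Let $\Phi=\mathbf 1_K(\zeta)\phi(\zeta)\psi(t)$, where $\phi$ is a polynomial, $\psi\in C_c^\infty$ and $\int\psi t^2dt=0$. Then*

$$\int|\langle k_\gamma,\Phi\rangle|\,dz\le C_\Phi2^{-\theta T}$$

*at every level with $i\le i'$ and $\kappa T\le s\le S$.*

*Proof.* Let $\rho:=2^{-2\theta T}$, so that $\rho\tau\ge\delta$. Below, exponents $C$ depend only on $n$. Only a bounded set of bases $z$ contributes to the integrals.

*Removal of moments.* Choose $b_0,\dots,b_m\in C_c^\infty$ with $\int b_jt^{j'}dt=\delta_{jj'}$ for $0\le j,j'\le m$. The functions $b_{j,R}(t):=R^{-j-1}b_j(t/R)$ have the same moments up to order $m$. By (2.2) and (b),

$$\int|\langle k_\gamma,\mathbf 1_K\phi\,b_{j,R}\rangle|\,dz\lesssim MR^{2-j}\qquad(R\ge\rho).$$

We subtract from $\psi$ bounded multiples of $b_{j,\rho}$ for $j=0,1$, and of $b_{j,1/\rho}$ for $3\le j\le m$. At a cost $\lesssim M\rho$ we may thus replace $\psi$ by a function whose moments of order at most $m$ all vanish. The new $\psi$ is supported in $|t|\lesssim1/\rho$ and satisfies

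$$|\psi|+|\psi'|\lesssim\rho^{-3},\qquad\sup_{\lambda\ne0}|\lambda|^{-m}|\hat\psi(\lambda)|^2\lesssim\rho^{-C}.\tag{4.5}$$

*Averaging.* Let $\bar k$ be the average of $k$ over independent shifts of $p$ and $q$, uniform in cubes of radius $\rho^{10}\tau$. In local coordinates these shifts are $O(\rho^{10})$. They change $\Phi$ by $O(\rho^7)$, except in a layer of width $O(\rho^{10})$ around $\partial K$, where the change is $O(\rho^{-3})$. By (2.2) and (b), replacing $k$ by $\bar k$ costs $\lesssim\rho^7\cdot M\rho^{-3}$.

By (a), all row and column integrals of $\bar k$ are $\lesssim M\rho^{-C}2^{\mu s}$. By the Schur test, so is its operator norm on $L^2$. The singular value decomposition therefore writes $\bar k$ as a sum of at most $w+1$ products $f\otimes g$ with

$$\|f\|_2\|g\|_2\lesssim M\rho^{-C}2^{\mu s}.\tag{4.6}$$

*Fourier estimate.* Fix a local hyperplane $(\alpha,\beta)\in\Omega$. Then $\Phi=\phi_0(\xi)\psi(\eta-\beta-\alpha\cdot\xi)$ with $\|\phi_0\|_2\lesssim1$. Let

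$$h(z):=\int f(\gamma(\xi,\eta))\,\Phi\,d\xi\,d\eta .$$

For fixed $a_0$ this is a convolution in $(x_0,y_0)$. At the frequency $(\nu,\lambda)$ its multiplier has modulus

$$|\hat\phi_0(u\nu+u\lambda a_0+\tau\lambda\alpha)|\ |\hat\psi(\tau\lambda)| .$$

The integral of its square over $a_0\in\mathbb R^m$ is

$$\|\hat\phi_0\|_2^2\,(u|\lambda|)^{-m}|\hat\psi(\tau\lambda)|^2\lesssim v^m\rho^{-C},$$

by (4.5). Plancherel's theorem gives $\|h\|_{L^2(dz)}\lesssim v^{m/2}\rho^{-C}\|f\|_2$. On bounded sets of bases, $z\mapsto g(\gamma(\alpha,\beta))$ has $L^2$-norm $\lesssim\|g\|_2$.

We apply the Cauchy–Schwarz inequality, integrate over $(\alpha,\beta)$, and use (4.6) and $v\le2^{-s/2}$. This leads to

$$\int|\langle\bar k_\gamma,\Phi\rangle|\,dz\lesssim\tau^{-2}v^{m/2}M\rho^{-C}2^{\mu s}\le M\rho^{-C}2^{-(m/4-2-\mu)\kappa T}.$$

By (4.2) and $M=2^{o(T)}$, all three contributions are $\lesssim2^{-\theta T}$ if $\theta$ is small enough. □

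### 4.3 Lower Bound Theorems

It remains to find one frame in which $k$ is close to a multiple of $t^2$ and is also diffuse.

**Theorem 4.1.** *Let $n\ge11$ and $1\le w<r(n)$ be fixed, and let $\mu_*=\min\{\lceil\Delta/2\rceil,(n-10)/4\}$. Then, as $\varepsilon\to0$,*

$$N_n(w,\varepsilon)\ge\varepsilon^{-\mu_*/2+o(1)}.$$

*Proof.* We refute Assumption 1. The theorem then follows by letting $\mu\uparrow\mu_*$ and $\kappa\downarrow0$. We use the data of Lemmas 4.3 and 4.4 and consider frames of depth between $s_1:=\lceil\kappa T\rceil$ and $S$.

*Step 1: Mass and error of a frame.* Fix a smooth $\psi_0$ with $\mathbf 1_{[-1,1]}\le\psi_0\le\mathbf 1_{[-2,2]}$. Let $\Phi_1,\Phi_2,\dots$ enumerate the functions

$$\mathbf 1_K\,\phi\cdot\Big(\psi-\frac{\int\psi t^2}{\int\psi_0t^2}\,\psi_0\Big).$$

Here $\phi$ is a monomial, and $\psi$ runs through a countable dense subset of $C_c^\infty$ which contains a majorant of $\mathbf 1_{[-R,R]}$ for each $R$. For frames with $i\le i'$ we define

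$$\begin{aligned}D(\gamma)&:=\langle k_\gamma,\mathbf 1_K\psi_0\rangle,\\ \operatorname{Err}(\gamma)&:=\sum_{\nu\ge1}a_\nu\Big(|\langle k_\gamma,\Phi_\nu\rangle|+\langle e_\gamma,\mathbf 1_K\mathbf 1_{|t|\le\nu}\rangle\Big).\end{aligned}$$

For $i>i'$ we use the dual definitions. By (2.2) and (b), the $\nu$-th term involving $e$ has integral $\lesssim\nu M2^{-2\kappa T}$ over $z$. Together with Lemma 4.4, this allows us to fix weights $a_\nu>0$, independent of $T$, such that $\int\operatorname{Err}\,dz\le2^{-\theta T}$ at each level.

We also account for the errors of descendants. Let $Z$ be a sufficiently large bounded set of bases which is invariant under duality. Set $V=0$ at depths greater than $S$, and recursively

$$V(\gamma):=\operatorname{Err}(\gamma)+\sum_{d\ge1}\frac1{4d^2}\sum_{(d,0),\,(0,d)}\frac1{|Z|}\int_ZV(\gamma\gamma')\,dz'.\tag{4.7}$$

The inner sum is over the two indicated levels of $\gamma'$, and $z'$ is its base. Composition preserves volume, and $\sum_d2/(4d^2)<1$. Downward induction on the depth therefore gives $\int V\,dz\lesssim2^{-\theta T}$ at each level.

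*Step 2: Choice of a frame.* Let $\lambda_s:=2^{\theta(T-s)/2}$ and

$$\Pi(\gamma):=2^{-\mu s}\big(D(\gamma)-\lambda_sV(\gamma)\big).$$

Consider $J(s):=2^{3s}\int k\,\psi_0(2^st)$. By (c), $J(S)\ge1/2$. We apply (2.2) and Lemma 4.4 to $\psi(t)=8\psi_0(2t)-\psi_0(t)$ and obtain $|J(s+1)-J(s)|\lesssim2^{-\theta T}$ for $s_1\le s<S$. Hence $J(s_1)\ge1/4$.

At level $(0,s_1)$ we have $\int D\,dz=|K|J(s_1)$ and $\int\lambda_{s_1}V\,dz\to0$. Also, $D$ vanishes outside a bounded set of bases. Thus $\sup\Pi\gtrsim2^{-\mu s_1}$.

By (d), $D\lesssim2^{\mu(S-3\kappa T)}$ for all frames considered, so the supremum is finite. Choose $\gamma$ with $\Pi(\gamma)\ge\frac12\sup\Pi$. The same bound shows that its depth satisfies

$$s\le S-3\kappa T+s_1+O(1)\le S-\kappa T .$$

Since $\Pi(\gamma)>0$,

$$\operatorname{Err}(\gamma)\le V(\gamma)\le D(\gamma)/\lambda_s,\qquad\lambda_s\ge2^{\theta\kappa T/2}.\tag{4.8}$$

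Let $\gamma'$ have level $(d,0)$ or $(0,d)$, with $d\le\kappa T$. From $\Pi(\gamma\gamma')\le2\Pi(\gamma)$ we get

$$D(\gamma\gamma')\le2^{1+\mu d}D(\gamma)+\lambda_{s+d}V(\gamma\gamma').$$

With (4.7) and (4.8) this leads to

$$\int_Z\Big(\frac{D(\gamma\gamma')}{D(\gamma)}-2^{1+\mu d}\Big)_+dz'\lesssim d^2\,2^{-\theta d/2}.\tag{4.9}$$

*Step 3: Passage to the limit.* By duality and passage to a subsequence, we assume $i\le i'$ for the chosen frames. Consider the kernels $\mathbf 1_Kk_\gamma/D(\gamma)$ as measures on $K\times\mathbb R$.

By (4.8), their pairings with each $\Phi_\nu$ tend to zero. So they are bounded on compact sets, and a subsequence converges weak* to a measure of the form

$$H(d\zeta)\,t^2dt,\qquad H\ge0,\qquad H(K)=\Big(\int\psi_0t^2\Big)^{-1}.$$

Again by (4.8), $\mathbf 1_Ke_\gamma/D(\gamma)\to0$. Multiplication by $\mathbf 1_K$ is a restriction to a product set. Hence the limit has rank at most $w$.

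*Step 4: The limit is diffuse.* Choose nonzero continuous functions $\chi(\zeta)$ and $\chi_0(t)$ with values in $[0,1]$, supported near the origin. If the supports are small enough, then $D(\gamma'')\ge\langle k_{\gamma''},\chi\chi_0\rangle$ for all frames $\gamma''$, under either definition of $D$. For $\gamma'$ of level $(d,0)$ or $(0,d)$ let

$$h_d(z'):=2^{(m+1)d}\int\chi(\gamma'^{-1}\zeta)\,H(d\zeta).$$

Weak* convergence gives $\liminf D(\gamma\gamma')/D(\gamma)\ge c_1h_d(z')$, where $c_1=\int\chi_0t^2>0$. By (4.9) and Fatou's lemma,

$$\int_{Z'}h_d\,dz'\lesssim2^{\mu d}|Z'|+d^2\,2^{-\theta d/2}\quad\text{for measurable }Z'\subseteq Z.\tag{4.10}$$

Let $F\subseteq K$ be a Borel set. Let $Z'$ consist of the bases $z'$ with $\chi(\gamma'^{-1}\zeta)>0$ for some $\zeta\in F$. These sets are bounded uniformly in $d$ and $F$, so $Z'\subseteq Z$ by the choice of $Z$. By Section 2.3,

$$2^{(m+1)d}\int\chi(\gamma'^{-1}\zeta)\,dz'=\int\chi\quad\text{for each }\zeta .$$

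Hence $H(F)\lesssim\int_{Z'}h_d\,dz'$.

For $F=\{x\in A\}$ we use level $(d,0)$. Then $x_0'$ lies within $2^{-d}$ of $A$, and $|Z'|\lesssim|A_d|$.

For $F=\{q\in B\}$ we use level $(0,d)$. Then $(a_0',\,y_0'-a_0'\cdot x_0')$ lies within $O(2^{-d})$ of $B$, and $|Z'|\lesssim|B_d|$.

Now (4.10) shows that $H$ is diffuse. This contradicts Lemma 4.2. □

Combining this with the discretization gives the main result.

**Theorem 4.2.** *Let $n\ge14$ be fixed and let $\varepsilon\to0$.*

1. *If $r(n-1)\le w<r(n)$, then $N_n(w,\varepsilon)=\varepsilon^{-1/2+o(1)}$.*
2. *For every $1\le w<r(n)$,*
$$\varepsilon^{-\Delta/26+o(1)}\le N_n(w,\varepsilon)\lesssim\varepsilon^{-\Delta/2}.$$
*If $n\ge2\Delta+10$, the number $26$ can be replaced by $4$.*

*Proof.* The upper bounds are Lemma 2.1, and the lower bounds follow from Theorem 4.1. In the first case $\Delta=1$ and $\mu_*=1$. In general $(n-10)/4\ge(n-1)/13\ge\Delta/13$, so $\mu_*\ge\Delta/13$. If $n\ge2\Delta+10$, then $\mu_*\ge\Delta/2$. □

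## 5. FREE MATERIAL OPTIMIZATION

In the model of [12], the elasticity matrix of one finite element ranges over

$$\mathbb E_n:=\{E\in\mathbb S^n\mid E\succeq\underline\nu I,\ \operatorname{Trace}(E)\le\overline\nu\}=\underline\nu I+(\overline\nu-n\underline\nu)\,\mathbb D_n ,$$

where $\overline\nu>n\underline\nu$. We have $n=3$ in the plane and $n=6$ in space.

A separable convex constraint $\sum_i\varphi_i(\omega_i)\le0$ is equivalent to one epigraph constraint of width two for each nonlinear term, together with one linear inequality. Theorem 3.1 therefore has the following consequence.

**Corollary 5.1.** *Let $n=3$ and $w\le5$, or let $n=6$ and $w\le20$. Every formulation (1.1) of width $w$ within distance $\varepsilon$ of $\mathbb E_n$ has size $N\gtrsim\varepsilon^{-\gamma_n}$ for small $\varepsilon$. In particular, a formulation by separable convex constraints needs $\gtrsim\varepsilon^{-\gamma_n}$ inequalities and nonlinear terms in total.*

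Hence the coupling of all six entries in the plane reformulations of [12] is not an artifact of using determinants. Every convex formulation of $\mathbb E_3$ whose size is polylogarithmic in $1/\varepsilon$ must, for small $\varepsilon$, contain a constraint in at least six variables.

The corollary concerns fixed descriptions of the admissible set. It does not restrict methods which adapt their approximations to the current iterate or to a particular objective.

## 6. CONCLUSION AND OUTLOOK

The number of matrix entries is an exact threshold for convex reformulations of a semidefinite constraint of order $n\ge3$. One constraint in $n(n+1)/2$ variables suffices. With fewer variables per constraint, the required size is a power of $1/\varepsilon$. For $n\ge14$ the optimal exponent immediately below the threshold is $1/2$.

Two questions are not settled here. For $3\le n\le13$ we do not determine the exponent, and for the elasticity orders $3$ and $6$ our lower bound comes from a compactness argument and is not explicit. For $\Delta\ge2$ the exponents in Theorem 4.2 differ by a constant factor. We do not know whether $\Delta/2$ is the correct value for all sufficiently large widths.
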